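\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{\bf NICD with erasures over all product sources:\\
the exact optimum for small $p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{Non-Interactive Correlation Distillation (NICD) with erasures}, each of $n$ independent coordinates is revealed with probability $p$, and one seeks an unbiased Boolean function $f$ that is as predictable as possible from the revealed sample $z$. We allow the coordinates to have arbitrary finitely supported laws. We determine the supremum of $\E|f(z)|$ over all $n$, all laws and all $f$ exactly, for every $p$ below an absolute constant and for $p=\frac12,\frac23,\frac34,\dots$. In these cases the optimum is the limiting value of a quota rule on rare events. As $p\to0$ it is asymptotic to $2\sqrt{p/(\pi e)}$, whereas majority on many fair bits gives $(2/\pi)\sqrt p$. The main tool is a sharp Khintchine-type inequality: every centered infinitely divisible $X$ with finite variance satisfies $\E|X|\le\sqrt{2/e}\,\|X\|_2$, with equality only for multiples of a centered Poisson variable of parameter $\frac12$.
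\end{abstract}

\section*{A short preface}
How well can a fair event be guessed from a random sample of the independent data that determine it? For fair bits and $p<\frac12$ the conjectured best event was majority. Ivanisvili and Xie \cite{IX} refuted this on five bits at $p=0.40$, and proved it for $p$ below a threshold that depends on $n$. We ask the question with no restriction on the dimension or on the distribution of the coordinates. For small $p$ it has an exact answer, in which the Poisson law plays the role usually played by the Gaussian. We do not settle the problem restricted to fair bits, and for general sources the remaining values of $p$ stay open.

\section{Problem statement}
A \emph{source} is a vector $x=(x_1,\dots,x_n)$ of independent random variables, each taking finitely many values. A Boolean function $f(x)\in\{-1,1\}$ is \emph{unbiased} if $\E f=0$.

\paragraph{Erasure model.}
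Fix $p\in(0,1)$ and put $q=1-p$. The random set $S\subseteq[n]$ contains each index with probability $p$, independently of everything else. The sample is $z=(S,(x_i)_{i\in S})$. For a function $F$ of $x$ we write $F(z)=\E[F(x)\mid z]$. On fair bits this is the multilinear extension with zeros in the erased places.

\paragraph{Linear part.}
Put $F_i=\E[F\mid x_i]-\E F$ and $F^{=1}=\sum_iF_i$. In terms of the orthogonal decomposition $F=\sum_TF_T$ \cite[\S8.3]{OD}, we have $F(z)=\sum_{T\subseteq S}F_T$. Hence, on any product space,
\begin{equation}\label{eq:lin}
\E\Big(F(z)-\E F-\sum_{i\in S}F_i\Big)^2=\sum_{|T|\ge2}p^{|T|}\,\E F_T^2\le p^2\,\E F^2 .
\end{equation}
Let $g(z)\in[-1,1]$ and $h(x)=\E[g(z)\mid x]$. Then $\E fh=\E f(z)g(z)$ and $\E fh^{=1}=\E[g(z)\sum_{i\in S}f_i]$. So for unbiased Boolean $f$,
\begin{equation}\label{eq:dual}
|\E fh-\E fh^{=1}|\le p .
\end{equation}

\paragraph{Objective.}
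Define
\[
\Phi_p(f):=\E|f(z)|,\qquad \Phi^*(p):=\sup\Phi_p(f),
\]
where the supremum is over all $n$, all sources and all unbiased Boolean $f$. The best guess of $f(x)$ from $z$ is correct with probability $\frac12(1+\Phi_p(f))$. As in \cite{IX,KKM}, the guess itself need not be unbiased. For unbiased $f$ we have $\Phi_p(f)=2\,\E f(z)_+$.

\section{Quota rules and the main results}
Let $\Pi_\mu$ be a Poisson variable with mean $\mu$, and let $P_k(\mu)=\Pr[\Pi_\mu\le k]$. For $k\ge0$ define $\lambda_k$ by $P_k(\lambda_k)=\frac12$. It is known that $k<\lambda_k<k+1$ \cite{CR}. Put
\[
Q_k(p):=2e^{-p\lambda_k}\big(2P_k(q\lambda_k)-1\big).
\]

Take $n>k$ i.i.d.\ bits $x_i\in\{0,1\}$, and regard $x_i=1$ as an objection. The \emph{quota rule} is $f=\sigma_k(\sum x_i)$, where $\sigma_k(j)=1$ for $j\le k$ and $\sigma_k(j)=-1$ for $j>k$. Choose the bias of the bits so that $f$ is unbiased. Given $x$, the sample shows no objection with probability $q^{\sum x_i}$. Therefore
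\[
\Phi_p(f)\ge2\,\E\big[f\,q^{\sum x_i}\big]\ \xrightarrow[n\to\infty]{}\ 2\,\E\big[\sigma_k(\Pi_{\lambda_k})\,q^{\Pi_{\lambda_k}}\big]=Q_k(p).
\]
Thus $\Phi^*(p)\ge\max_kQ_k(p)$ for every $p$.

\begin{theorem}\label{thm:main}
There is an absolute constant $p_0>0$ such that for all $p\in(0,p_0)$,
\[
\Phi^*(p)=\max_{k\ge0}Q_k(p),
\]
and no finite source attains this value. As $p\to0$, every maximizing $k$ satisfies $k\sim1/(2p)$, and
\[
\Phi^*(p)\sim\frac{2}{\sqrt{\pi e}}\,\sqrt p .
\]
\end{theorem}

The same formula holds along a sequence of large values of $p$, where the best quota is $k=0$ (unanimity).

\begin{theorem}\label{thm:unan}
If $p=1-\frac1m$ for an integer $m\ge2$, then $\Phi^*(p)=Q_0(p)=2(1-2^{-p})$.
\end{theorem}

The constant in Theorem~\ref{thm:main} is the product of the Gaussian constant $\sqrt{2/\pi}$ and the constant in the following inequality.

\begin{theorem}\label{thm:ID}
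Let $X$ be infinitely divisible with mean zero and finite variance. Then
\[
\E|X|\le\sqrt{2/e}\;\|X\|_2 .
\]
Equality holds if and only if $X$ has the law of a real multiple of $\Pi_{1/2}-\frac12$.
\end{theorem}

We prove Theorem~\ref{thm:ID} in Section~\ref{sec:ID}, Theorem~\ref{thm:main} in Sections~\ref{sec:near} and~\ref{sec:exact}, and Theorem~\ref{thm:unan} in Section~\ref{sec:unan}.

\paragraph{Poisson estimates.}
We have $P_k'(\mu)=-\Pr[\Pi_\mu=k]$. By Stirling's formula, $\Pr[\Pi_\mu=k]\le(2\pi k)^{-1/2}$ for all $\mu$ and all $k\ge1$. As $\mu\to\infty$, both $\max_j\Pr[\Pi_\mu=j]$ and each $\Pr[\Pi_\mu=j]$ with $j=\mu+O(1)$ are asymptotic to $(2\pi\mu)^{-1/2}$. It follows that for $k\ge1$,
\[
Q_k(p)\le4p\lambda_ke^{-p\lambda_k}(2\pi k)^{-1/2},
\]
with asymptotic equality if $p\to0$ and $pk$ tends to a finite positive limit. Also $Q_0(p)=O(p)$. The function $\sqrt\tau e^{-\tau}$ is largest at $\tau=\frac12$. So the maximizing $k$ satisfy $pk\to\frac12$, and
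\begin{equation}\label{eq:Qasym}
Q_k(p)\sim2\sqrt{p/(\pi e)}\qquad\text{whenever }p\to0\text{ and }pk\to\tfrac12 .
\end{equation}

\section{Related results: fair bits}
The erasure problem goes back to Yang \cite{Yang}. For fair bits, O'Donnell and Wright \cite{OW} proved that a dictator, with value $p$, is optimal when $p\ge\frac12$. Mossel \cite{Mossel} proved that functions with vanishing influences asymptotically do no better than $\frac2\pi\arcsin\sqrt p$, the limiting value of majority. Following \cite{IX}, Kamath, Kumar and Manurangsi \cite{KKM} showed that for odd $n\ge5$ majority stops being optimal when $p$ is of order $n^{-2}$. They conjecture that $\frac2\pi\arcsin\sqrt p$ is an upper bound on fair bits for all $p<\frac12$. For arbitrary sources, the maximal correlation method of Witsenhausen \cite{Wit} gives
\[
\tfrac2\pi\arcsin\sqrt p\le\Phi^*(p)\le\sqrt p .
\]
By Theorem~\ref{thm:main}, neither bound has the right constant as $p\to0$. The true constant is $0.684\ldots$, while $2/\pi=0.636\ldots$.

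\begin{remark}
The effect of biased bits is already visible at $n=5$ and $p=0.40$. Unanimity with $\Pr[x_i=1]=r=1-2^{-1/5}$ has $\Phi_p\ge2(1-(1-pr)^5)>0.466$. The fair-bit example of \cite{IX} has $0.43024$.
\end{remark}

\begin{remark}
The influences of a fixed quota rule tend to zero as $n\to\infty$. So the low-influence bound $\frac2\pi\arcsin\sqrt p$ cannot hold uniformly over sources.
\end{remark}

\begin{remark}
Several ingredients are borrowed. The reduction to two-valued coordinates is Hoeffding's \cite{Hoe}. The bound $2/\pi$ on the linear part in Lemma~\ref{lem:near} is a variant of the one in \cite{KKMO}. The proof of Theorem~\ref{thm:unan} combines complementary erasure patterns, used in \cite{OW} for $m=2$, with an induction in the style of Loomis and Whitney \cite{LW}. We know of no earlier statement of Theorem~\ref{thm:ID}.
\end{remark}

\section{A sharp inequality for infinitely divisible laws}\label{sec:ID}
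Put $K_a(t)=(e^{ta}-1-ta)/a^2$, with $K_0(t)=t^2/2$. By Kolmogorov's representation \cite[\S28]{Bil}, the centered infinitely divisible laws with finite variance are those of the variables $X_\nu$ given by
\[
\E e^{itX_\nu}=\exp\Big(\frac12\int K_a(it)\,\nu(da)\Big),
\]
where $\nu$ is a finite measure on $\R$. The variance is $\frac12\nu(\R)$. The jumps have intensity $\nu(da)/(2a^2)$, and the Gaussian part has variance $\frac12\nu(\{0\})$.

Let $m(\nu)=\E(X_\nu)_+=\frac12\E|X_\nu|$. The function $a\mapsto K_a(it)$ is continuous and vanishes at infinity, and bounded variances give uniform integrability. Hence $m(\nu)$ is vaguely continuous on measures of bounded mass, and it attains a maximum $m>0$ on $\{\nu(\R)\le1\}$. By scaling,
\begin{equation}\label{eq:scale}
m(\nu')\le m\sqrt{\nu'(\R)}\qquad\text{for every finite }\nu',
\end{equation}
so every maximizer has mass one. Theorem~\ref{thm:ID} says that $m=1/(2\sqrt e)$ and that the only maximizers are $\delta_1$ and $\delta_{-1}$.

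\begin{lemma}\label{lem:foc}
Let $\nu$ be a maximizer and $X=X_\nu$. Let $I_a$ be the open interval with endpoints $0$ and $-a$. Then $\Pr[X=0]=0$, and for $\nu$-almost every $a\ne0$,
\[
\Pr[X\in I_a]=2m|a|,\qquad \E[X\mid X\in I_a]=-a/2,\qquad |a|\le1 .
\]
If $\nu(\{0\})>0$, then the continuous density $\rho$ of $X$ satisfies $\rho(0)=2m$.
\end{lemma}

\begin{proof}
Adding an independent Gaussian of variance $\varepsilon$ increases $\E X_+$ by at least $\Pr[X=0]\sqrt{\varepsilon/(2\pi)}$. By \eqref{eq:scale} the increase is $O(\varepsilon)$, so $\Pr[X=0]=0$.

Adding instead an independent copy of $a(\Pi_\varepsilon-\varepsilon)$ adds mass $2\varepsilon a^2$ to $\nu$. It increases $\E X_+$ by $\varepsilon\gamma(a)+o(\varepsilon)$, where
\[
\gamma(a)=\E\big[(X+a)_+-X_+-a\one_{X>0}\big]=\E\big[(|a|-|X|)\one_{X\in I_a}\big].
\]
Thus \eqref{eq:scale} gives $\gamma(a)\le ma^2$ for all $a$.

Next fix $\delta>0$ and multiply $\nu$ by $s>0$ on $\{|a|>\delta\}$, obtaining $\nu_s$. Condition on the number of jumps larger than $\delta$ in absolute value. This writes $m(\nu_s)$ as a series
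\[
\sum_j\Pr[\Pi_{sb}=j]\;\E(Y_j-sb')_+ ,
\]
where $b,b'$ and the laws of the $Y_j$ do not depend on $s$, and $\E|Y_j|=O(j+1)$. The terms have summable local Lipschitz constants. Each is differentiable at $s=1$, because $X$ has no atom at $0$. So $m(\nu_s)$ is differentiable at $s=1$. We compute the derivative from the right as above, and compare with \eqref{eq:scale}, which is an equality at $s=1$. This gives
\[
\int_{|a|>\delta}\frac{\gamma(a)}{2a^2}\,\nu(da)=\frac m2\,\nu(\{|a|>\delta\}).
\]
Hence $\gamma(a)=ma^2$ for $\nu$-almost every $a\neq0$.

At such a point the convex function $\gamma$ touches the parabola from below. It is therefore differentiable there, with the same slope. This says $\Pr[X\in I_a]=2m|a|$. Consequently
\[
\E\big[|X|\one_{X\in I_a}\big]=2ma^2-\gamma(a)=ma^2,
\]
which gives the conditional mean. The left side is at most $\E X_+=\E X_-=m$, so $|a|\le1$.

Finally, if $\nu(\{0\})>0$, this mass can be varied in both directions. The derivative of $m(\nu)$ is $\rho(0)/4$, and by \eqref{eq:scale} it equals $m/2$.
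\end{proof}

\begin{lemma}\label{lem:int}
Let $\nu$ be a probability measure on $[-1,1]$ and $K(t)=\int K_a(t)\,\nu(da)$. Then
\[
\Lambda(\nu):=\int_\R\int e^{ta/2-K(t)/2}\,\nu(da)\,dt\ \ge\ 2\sqrt e ,
\]
with equality only if $\nu=\delta_1$ or $\nu=\delta_{-1}$.
\end{lemma}

\begin{proof}
This is a calculation, carried out in Appendix~A.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ID}]
Let $\nu$ be a maximizer and $X=X_\nu$. Since $\nu$ is supported on $[-1,1]$, we have $\E e^{tX}=e^{K(t)/2}$ for all real $t$. Consider the tilted probability
\[
T(t)=e^{-K(t)/2}\,\E\big[e^{tX}\one_{X>0}\big]\in[0,1].
\]
We use the Stein identity for infinitely divisible laws (see \cite{AH}):
\[
\E[X\psi(X)]=\frac12\int\E\,\frac{\psi(X+a)-\psi(X)}{a}\;\nu(da),
\]
where the quotient means $\psi'(X)$ at $a=0$. It holds for smooth compactly supported $\psi$. By truncation it extends here to smooth $\psi$ such that $\psi$ and $\psi'$ grow at most exponentially. Take $\psi(y)=e^{ty}\chi(y)$, with $\chi$ a smooth nondecreasing approximation of $\one_{y>0}$. Then
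\[
\E\Big[\big(X-\tfrac12K'(t)\big)e^{tX}\chi(X)\Big]
=\frac12\int\E\Big[e^{t(X+a)}\,\frac{\chi(X+a)-\chi(X)}a\Big]\nu(da).
\]
The integrand on the right is nonnegative. Letting $\chi\to\one_{y>0}$ and applying Fatou's lemma,
\[
e^{K(t)/2}\,T'(t)\ge\frac12\rho(0)\,\nu(\{0\})+\int_{a\ne0}\frac{\E[e^{t(X+a)}\one_{X\in I_a}]}{2|a|}\,\nu(da),
\]
where the first term is absent if $\nu(\{0\})=0$. By Lemma~\ref{lem:foc} and Jensen's inequality conditional on $X\in I_a$, the right side is at least $m\int e^{ta/2}\nu(da)$. Integrating $T'$ over $\R$ gives $1\ge m\Lambda(\nu)$.

By Lemma~\ref{lem:int}, $m\le1/(2\sqrt e)$, and equality forces $\nu=\delta_{\pm1}$. These two measures correspond to $\pm(\Pi_{1/2}-\frac12)$, and they do give the value $\frac12e^{-1/2}$.
\end{proof}

\section{Nearly optimal functions count rare events}\label{sec:near}
It is enough to treat coordinates with at most two values. Indeed, fix $f$ and the guess $g=\sgn f(z)$. Both $\E f(x)g(z)$ and $\E f$ are linear in the law of $x_i$. So the maximum of the first, subject to $\E f=0$, is attained at a law with at most two atoms. Doing this for each $i$ in turn does not decrease $\Phi_p(f)$.

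Suppose that Theorem~\ref{thm:main} fails. Then there is a sequence $p\to0$, with two-valued sources and unbiased Boolean functions $f$, such that
\begin{equation}\label{eq:contra}
\Phi_p(f)\ge\max_kQ_k(p).
\end{equation}
In this section and the next, limits are taken along this sequence, and $C$ denotes an absolute constant that may change from line to line. Put
\[
\kappa=2\sqrt{p/\pi},\qquad \beta=e^{-1/2},\qquad y_i=-f_i/\kappa .
\]
By \eqref{eq:Qasym}, $\Phi_p(f)\ge(1-o(1))\kappa\beta$.

\begin{lemma}\label{lem:near}
After passing to a subsequence and possibly replacing $f$ by $-f$, we have
\[
p\sum_i\E\big[y_i^2\,\phi(y_i)\big]\to\tfrac12\phi(1)
\]
for every bounded measurable $\phi$ that is continuous at $1$.
\end{lemma}

\begin{proof}
Let $\ell=-\ln q\sim p$, so that $\Pr[\Pi_\ell\ge1]=p$. Given independent centered variables $Y_i$, let $X$ be the sum over $i$ of a $\mathrm{Poisson}(\ell)$ number of independent copies of $Y_i$. Condition on these numbers and on the first copies. Jensen's inequality and Theorem~\ref{thm:ID} then give
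\begin{equation}\label{eq:thin}
\E\Big|\sum_{i\in S}Y_i\Big|\le\E|X|\le\Big(\frac{2\ell}e\sum_i\E Y_i^2\Big)^{1/2}.
\end{equation}

Let $g=\sgn f(z)$, $h=\E[g\mid x]$ and $s=\|h^{=1}\|_2$. Since $s^2=\E[g\sum_{i\in S}h_i]$, inequality \eqref{eq:thin} gives $s\le\sqrt{2\ell/e}$. On the other hand, by \eqref{eq:dual},
\[
s\ge\E fh^{=1}\ge(1-o(1))\sqrt{2/\pi}\,\sqrt{2p/e}.
\]
Also $|h_i|\le2p$, because $x_i$ affects $g$ only when $i\in S$. So $H=h^{=1}/s$ is a sum of independent terms of size $O(\sqrt p)$, and it converges in law to a standard Gaussian $\mathcal G$. In particular $\E|H|\to\sqrt{2/\pi}$. Since $\E fH\ge\sqrt{2/\pi}-o(1)$, we conclude that $\Pr[f\ne\sgn H]\to0$.

Let $\chi:\R\to[-1,1]$ be smooth and equal to $\sgn$ outside a small interval. As a function of $H_i$, the conditional mean $\E[\chi(H)\mid x_i]$ has derivative $\E\chi'(H)+O(\sqrt p)$, uniformly in $i$. Hence
\[
\limsup\|\chi(H)^{=1}\|_2\le|\E\chi'(\mathcal G)|=|\E\,\mathcal G\chi(\mathcal G)|\le\sqrt{2/\pi}.
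\]
Shrinking the interval gives $\limsup\|f^{=1}\|_2^2\le2/\pi$. Equivalently, $p\sum_i\E y_i^2\le\frac12+o(1)$.

Now take $Y_i=y_i$ in \eqref{eq:thin}. Then $X=X_\nu$ with $\nu=2\ell\sum_i\E[y_i^2\delta_{y_i}]$, a measure of mass at most $1+o(1)$. By \eqref{eq:lin},
\[
2m(\nu)\ge(\Phi_p(f)-p)/\kappa\ge\beta-o(1).
\]
Every vague limit of these measures is therefore a maximizer in the sense of Section~\ref{sec:ID}, that is, $\delta_1$ or $\delta_{-1}$. No mass escapes, so the convergence is weak. Changing the sign of $f$ exchanges the two limits.
\end{proof}

Each nonzero $y_i$ takes two values $u_i>0$ and $-w_i<0$, with probabilities $r_i=w_i/(u_i+w_i)$ and $1-r_i$. Label the corresponding values of $x_i$ by $1$ and $0$. Define the good and the bad coordinates by
\[
G=\{i: w_i\le\tfrac12<u_i\},\qquad B=\{i:w_i>\tfrac12\}.
\]
For $i\in G$ we have $r_i<\frac12$. Outside $G\cup B$ we have $|y_i|\le\frac12$.

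For $i\in B$ we have $r_iu_i=(1-r_i)w_i\le2\,\E[y_i^2\one_{y_i<0}]$, so Lemma~\ref{lem:near} gives $p\sum_Br_iu_i\to0$. Now apply the lemma with $\phi(y)=y^{-2}\one_{y>1/2}$ and with $\phi(y)=y^{-1}\one_{y>1/2}$. The contribution of $B$ is negligible in both cases, and we obtain
\begin{equation}\label{eq:rates}
p\sum_{i\in G}r_i\to\tfrac12,\qquad p\sum_{i\in G}r_iu_i\to\tfrac12 .
\end{equation}

\section{Quota rules give the exact optimum in a neighborhood of \texorpdfstring{$p=0$}{p=0}}\label{sec:exact}
We compare $f$ with a Poisson quota rule and measure the difference by a defect $D$. Against the guess ``no objection was seen'', $f$ loses an amount proportional to $D$. We show that a better guess recovers only part of this loss. Since $D$ may be arbitrarily small, all errors must be small relative to $D$.

\paragraph{The comparison rule.}
For $i\in G$ define $t_i$ by $e^{-pt_i}=1-pr_i$, and put $t_i=0$ otherwise. Then $t_i\le1$, and by \eqref{eq:rates} the sum $\lambda=\sum_it_i$ satisfies $p\lambda\to\frac12$.

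Bernoulli's inequality gives $1-e^{-t_i}\le r_i$ for $i\in G$. So we can attach to each $x_i$ a $\mathrm{Poisson}(t_i)$ variable $N_i$ such that $N_i\ge1$ implies $x_i=1$, with the pairs $\omega_i=(x_i,N_i)$ independent. Since $\E q^{N_i}=1-pr_i$, we have $\E[q^{N_i}\mid x_i]=q^{x_i}$ for $i\in G$. Write $N_J$ and $t_J$ for sums over $J\subseteq[n]$. The total $N=N_{[n]}$ is $\mathrm{Poisson}(\lambda)$.

Let $V$ be the event that $x_i=0$ for all $i\in S\cap G$. Then $\Pr[V\mid x]=\prod_{i\in G}(1-px_i)=\E[q^N\mid x]$. Therefore
\begin{equation}\label{eq:split}
\tfrac12\Phi_p(f)=\E[fq^N]+\kappa\,\E\Xi,\qquad\text{where }\ \Xi:=\frac{f(z)_+-f(z)\one_V}{\kappa}\ge0 .
\end{equation}
By \eqref{eq:dual} with $g=\one_V$, and by \eqref{eq:rates},
\begin{equation}\label{eq:first}
\E[fq^N]=\kappa e^{-p\lambda}\sum_{i\in G}\frac{pr_iu_i}{1-pr_i}+O(p)\sim\tfrac12\kappa\beta .
\end{equation}

Choose $k$ to minimize $|2P_k(\lambda)-1|$. Then $k=\lambda+O(1)$, because $j<\lambda_j<j+1$ for all $j$. Put
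\[
\Delta=\frac{f-\sigma_k(N)}\kappa,\qquad \theta=\E\Delta=\frac{1-2P_k(\lambda)}\kappa .
\]
The central point probabilities of $N$ are asymptotic to $\kappa/2$. Hence $|\theta|\le\frac12+o(1)$ and $|\lambda-\lambda_k|=(1+o(1))|\theta|$. Let
\[
c=q^{k+1}+\frac{p\,Q_k(p)}{4\Pr[\Pi_{\lambda_k}=k]} .
\]
By \eqref{eq:Qasym}, both $c-q^{k+1}$ and $q^k-c$ are asymptotic to $p\beta/2$. In particular $\sigma_k(N)=\sgn(q^N-c)$. The \emph{defect} of $f$ is
\[
D=\frac1{p\beta}\,\E\big[\,|\Delta|\,|q^N-c|\,\big].
\]

\begin{lemma}\label{lem:loss}
We have $\E[fq^N]=\frac12Q_k(p)-\kappa p\beta\big(D-(\frac12+o(1))\theta^2\big)$. Moreover $pD\to0$.
\end{lemma}

\begin{proof}
Let $a(j)=|q^j-c|$ and $A(\mu)=\E\,a(\Pi_\mu)$. Since $f$ is unbiased,
\[
\E[fq^N]=\E[f(q^N-c)]=A(\lambda)-\kappa p\beta D .
\]
Also $A(\lambda_k)=\frac12Q_k(p)$. The derivatives $A'$ and $A''$ are the expectations of the first and second differences of $a$, and
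\[
a(j+1)-a(j)=-p\,\sigma_k(j)q^j+2(c-q^{k+1})\one_{j=k}.
\]
The choice of $c$ makes $A'(\lambda_k)=0$. The second differences are $(1+o(1))p\beta$ at $j=k-1$ and $j=k$, and at most $p^2$ in absolute value elsewhere. So $A''(\mu)\sim\kappa p\beta$ for $\mu=k+O(1)$. Taylor's formula at $\lambda_k$ proves the first claim. The second follows by comparing it with \eqref{eq:first} and \eqref{eq:Qasym}.
\end{proof}

Put $\Delta_i=\E[\Delta\mid\omega_i]-\theta$ and
\[
\Psi(j,\tau)=\frac2\kappa\big(P_{k-j}(\lambda-\tau)-P_k(\lambda)\big)\qquad(j\ge0,\ 0\le\tau\le\lambda).
\]
The function $\Psi$ is nonincreasing in $j$ and satisfies $0\le\Psi(0,\tau)\le C\tau$. It converges to $\tau-j$ uniformly on bounded sets. For every $J$ we have $\E[\sigma_k(N)\mid\omega_J]-\E\sigma_k(N)=\kappa\Psi(N_J,t_J)$. In particular,
\begin{equation}\label{eq:Di}
\Delta_i=-y_i-\Psi(N_i,t_i).
\end{equation}

\begin{lemma}\label{lem:defect}
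The following estimates hold.
\begin{enumerate}
\item[\rm(a)] $\theta^2\le(1+o(1))D$ and $\E\Delta^2\le CD/\kappa$.
\item[\rm(b)] $\theta^2+\sum_{i\in B}\E y_i^2\le(2+o(1))D$.
\item[\rm(c)] $\sum_i(\E\Delta_i^2+t_i^2)\le CD$. In particular $D>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We always have $|q^N-c|\ge(1-o(1))p\beta/2$, so $\E|\Delta|\le(2+o(1))D$. Together with $|\theta|\le\frac12+o(1)$ and $|\Delta|\le2/\kappa$, this proves (a).

Let $J$ satisfy $t_J\le\frac23\lambda$. Condition on $\omega_J$ and put $U=\E[\Delta\mid\omega_J]$. Give each value $j$ of $N$ the mass $\E[|\Delta|\one_{N=j}\mid\omega_J]$. Each mass is at most
\[
b:=\frac2\kappa\max_j\Pr[\Pi_{\lambda-t_J}=j]=(1+o(1))(1-t_J/\lambda)^{-1/2}.
\]
Since $\Delta\le0$ on $\{N\le k\}$ and $\Delta\ge0$ on $\{N>k\}$, one of these two sides has total mass at least $|U|$.

Number the values on that side $l=1,2,\dots$, starting next to the threshold. The cost $|q^N-c|$ increases with $l$, and it equals $(1+o(1))p\beta(l-\frac12)$ uniformly for $l\le3/\kappa$. The cheapest way to place mass $|U|\le2/\kappa$ is to fill the first values to capacity, which stays in this range. Thus
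\[
\frac{\E[\,|\Delta|\,|q^N-c|\mid\omega_J]}{p\beta}\ge(1-o(1))\,b\int_0^{|U|/b}\big(\lceil s\rceil-\tfrac12\big)\,ds\ge(1-o(1))\frac{U^2}{2b}.
\]
Averaging over $\omega_J$ and using Bessel's inequality,
\[
\theta^2+\sum_{i\in J}\E\Delta_i^2\le\E U^2\le(2+o(1))\,bD .
\]
For $J=B$ we have $t_J=0$ and $\Delta_i=-y_i$, which gives (b). Splitting $[n]$ into two sets with $t_J\le\frac23\lambda$ gives $\sum_i\E\Delta_i^2\le CD$.

Finally let $i\in G$. On both $\{N_i=1\}$ and $\{N_i=2\}$ we have $y_i=u_i$. By \eqref{eq:Di}, the values of $\Delta_i$ on these two events differ by $1+o(1)$. Each event has probability at least $t_i^2/(2e)$. Hence $t_i^2\le C\,\E\Delta_i^2$, and (c) follows.
\end{proof}

\begin{lemma}\label{lem:gain}
We have $\E\Xi\le0.45\,p\beta\sum_{i\in B}\E y_i^2+o(pD)$.
\end{lemma}

\begin{proof}
Put $v=pD$, so that $v\to0$. Revealing $\omega_i$ in place of $x_i$ does not change $f(z)$. So \eqref{eq:lin}, applied to $\Delta$, and Lemma~\ref{lem:defect}(a) give
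\begin{equation}\label{eq:expand}
\frac{f(z)}\kappa=\Psi(N_S,t_S)+\sum_{i\in S}\Delta_i+R,\qquad \E R^2\le C\sqrt p\,v .
\end{equation}
Let $\zeta_i=(\Delta_i,t_i)\in\R^2$ and $Z=\sum_{i\in S}\zeta_i-(0,p\lambda)$. By Lemma~\ref{lem:defect}(c), $p\sum_i\E|\zeta_i|^2\le Cv$. Thus $\E Z=0$ and $\E|Z|^2\le Cv$.

On $V$ we have $N_S=0$ and $\Xi=f(z)_-/\kappa$. Off $V$ we have $\Xi=f(z)_+/\kappa$. In both cases the properties of $\Psi$ give $\Xi\le C(1+|Z|)+|R|$. By Cauchy--Schwarz, for every event $\mathcal E$ and every $\varepsilon>0$,
\begin{equation}\label{eq:rare}
\Pr[\mathcal E]\le\varepsilon v\quad\Longrightarrow\quad\E[\Xi\one_{\mathcal E}]\le C(\varepsilon+\sqrt\varepsilon)\,v .
\end{equation}

Fix $\eta\in(0,\frac12)$; the $o(\cdot)$ terms below may depend on $\eta$. Call $i$ \emph{large} if $i\in S$ and $|\zeta_i|>\eta$. These events are independent, and their probabilities sum to at most $Cv/\eta^2$. Let $L$ be the number of large indices, and let $W$ be $Z$ with the large terms removed. Up to a constant, $W$ is a sum of independent terms bounded by $\eta$. Its variance is at most $Cv$, and $|\E W|\le Cv/\eta$. Hence
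\[
\E|W|^2=o(1),\qquad \E|W|^4\le C\eta^2v+o(v).
\]
If $i\in G$, $x_i=1$ and $N_i=0$, then $\Delta_i<-\frac12$ by \eqref{eq:Di}. So for an index $i\in S\cap G$ that is not large, $x_i=1$ if and only if $N_i\ge1$.

\medskip
\noindent\textbf{Case $L=0$.} Here $V=\{N_S=0\}$. Suppose that $|W|,|R|\le0.1$. The first term in \eqref{eq:expand} is then at least $0.3$ on $V$ and at most $-0.3$ off $V$. The other terms total at most $0.2$ in absolute value, so $\Xi=0$. The supposition fails with probability at most $C\eta^2v+o(v)$. By \eqref{eq:rare}, this case contributes at most $C\eta v+o(v)$.

\medskip
\noindent\textbf{Case $L\ge2$.} This has probability at most $Cv^2/\eta^4$, so it contributes $o(v)$.

\medskip
\noindent\textbf{Case $L=1$.} For each $i$, the variable $N'=N_{S\setminus\{i\}}$ is independent of $(\one_{i\in S},\omega_i)$. It converges in law to $\Pi_{1/2}$ uniformly in $i$, because $t_{S\setminus\{i\}}\to\frac12$ in probability. When $i$ is large, $W$ has no $i$th term, so its conditional second moment is $o(1)$ uniformly in $i$. Also $\sum_i\Pr[i\in S,\,N_i>M]\le p\sum_it_i^2/M!\le Cv/M!$ for integers $M\ge1$.

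Let $M\to\infty$ slowly enough. Outside an event of probability $o(v)$, which we discard by \eqref{eq:rare}, the large index $i$ then satisfies $N_i,N'\le M$, and $|W|,|R|\le1/M$. By \eqref{eq:expand} and \eqref{eq:Di},
\[
\frac{f(z)}\kappa=\Psi\big(N_i+N',\,t_i+\tfrac12+o(1)\big)-\Psi(N_i,t_i)-y_i+o(1)=\tfrac12-N'-y_i+o(1).
\]
If $i\in G$ and $x_i=1$, then $V$ fails and $y_i>\frac12$, so $\Xi=o(1)$. Otherwise $V=\{N'=0\}$, and
\[
\Xi\le(y_i-\tfrac12)_+\one_{N'=0}+(-y_i-\tfrac12)_+\one_{N'\ge1}+o(1).
\]
In this situation the first two terms vanish unless $i\in B$. Since $(1-\beta)/\beta<0.65$, the case $L=1$ contributes at most
\[
p\beta\sum_{i\in B}\frac{w_i(u_i-\frac12)_++0.65\,u_i(w_i-\frac12)}{u_i+w_i}+o(v).
\]
By AM--GM, $(2-1/u)_+\le0.9u+0.11$ and $0.65(2-1/w)\le0.9w-0.22$ for all $u,w>0$. So the $i$th summand is at most $0.45\,u_iw_i=0.45\,\E y_i^2$.

\medskip
Adding the three contributions and letting $\eta\to0$ proves the lemma.
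\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Insert Lemmas~\ref{lem:loss} and~\ref{lem:gain} into \eqref{eq:split}, and then use parts (b) and (a) of Lemma~\ref{lem:defect}:
\begin{align*}
\frac{\Phi_p(f)-Q_k(p)}{2\kappa p\beta}
&\le-D+\tfrac12\theta^2+0.45\sum_{i\in B}\E y_i^2+o(D)\\
&\le-0.1D+0.05\,\theta^2+o(D)\ \le\ -(0.05-o(1))D .
\end{align*}
Since $D>0$, this contradicts \eqref{eq:contra}. So for all sufficiently small $p$, every source and every unbiased Boolean $f$ satisfy $\Phi_p(f)<\max_kQ_k(p)$. The matching lower bound and the asymptotics were established in Section~2.
\end{proof}

The argument uses compactness, so it gives no numerical value for $p_0$.

\section{Unanimity gives the optimum at \texorpdfstring{$p=1-1/m$}{p=1-1/m}}\label{sec:unan}
For $a\in[0,1]$ put $\bar a=\max(a,1-a)$ and $e_m(a)=m(\bar a^{\,1-1/m}-\bar a)$. Since $2^{1/m}\le1+1/m$, this function is decreasing on $[\frac12,1]$. It is also concave there, and hence concave on $[0,1]$. By AM--GM, $e_m(a)\le1-\bar a$.

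\begin{lemma}\label{lem:LW}
Let $A,B_1,\dots,B_m$ be events in a product of $m$ finite probability spaces, where $B_j$ does not depend on the $j$th factor. Then
\[
\sum_{j=1}^m\Pr[A\triangle B_j]\ge e_m(\Pr[A]).
\]
\end{lemma}

\begin{proof}
The case $m=1$ is immediate. Let $m\ge2$. Complementing all events if necessary, assume $b=\Pr[B_m]\ge\frac12$. Let $\alpha$ be the conditional probability of $A$ given the last factor. By induction, the sum is at least $\E\phi(\alpha)$, where $\phi(a)=e_{m-1}(a)+|a-b|$.

The line through $(0,\phi(0))$ and $(b,\phi(b))$ is
\[
l(a)=b+(m-1)\,a\,b^{-1/(m-1)}-ma .
\]
It is nonincreasing, because $\phi(b)\le1-b\le b=\phi(0)$. Hence $l(1)\le\phi(b)\le1-b=\phi(1)$. Since $\phi$ is concave on $[0,b]$ and on $[b,1]$, we get $\phi\ge l$ on $[0,1]$. So the sum is at least $l(\Pr[A])$.

By AM--GM, $l(a)\ge m(a^{1-1/m}-a)$, which equals $e_m(a)$ for $a\ge\frac12$. For $a<\frac12$ we have $l(a)\ge l(\frac12)\ge e_m(\frac12)\ge e_m(a)$.
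\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unan}]
Assign each coordinate independently to one of $m$ equally likely blocks. Erasing block $j$ produces a sample with parameter $p=1-\frac1m$. For a fixed partition, apply Lemma~\ref{lem:LW} with $A=\{f=1\}$ and with $B_j$ the event that the best guess from the $j$th sample is $1$. Averaging over the partition gives
\[
m\cdot\tfrac12\big(1-\Phi_p(f)\big)\ge e_m(\tfrac12)=m\big(2^{-p}-\tfrac12\big).
\]
So $\Phi_p(f)\le2(1-2^{-p})$. This equals $Q_0(p)$, because $\lambda_0=\ln2$.
\end{proof}

\appendix
\section*{Appendix A}
We prove Lemma~\ref{lem:int}. Put $s_a(t)=\frac2a\sinh\frac{at}2$, with $s_0(t)=t$, and write $s=s_1$. Then $K_a'=s_ae^{ta/2}$, and $0<s_a/s\le1$ for $|a|\le1$. Hence $\Lambda(\nu)=\Lambda_1+\Lambda_2$, where
\[
\Lambda_1=\int_\R\frac{K'}s\,e^{-K/2}\,dt,\qquad
\Lambda_2=\int\!\!\int_\R\Big(1-\frac{s_a}s\Big)e^{ta/2-K/2}\,dt\,\nu(da).
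\]

\paragraph{Reduction of $\Lambda_1$ to point masses.}
Integration by parts on each half-line gives
\[
\Lambda_1=2\int_\R\frac{s'}{s^2}\,(1-e^{-K/2})\,dt .
\]
The integrand is strictly concave in $K$. By Jensen's inequality, and integrating back by parts,
\begin{equation}\label{eq:jensen}
\Lambda_1\ge\int H(a)\,\nu(da),\qquad H(a):=\int_\R\frac{s_a}s\,e^{ta/2-K_a/2}\,dt ,
\end{equation}
with equality only if $\nu$ is a point mass. The function $H$ is even and continuous, so it suffices to estimate it for $0<a\le1$.

\paragraph{Lower bound for $H$.}
Let $\mu=1/(2a^2)\ge\frac12$. The substitution $y=\mu e^{ta}$ gives
\[
Z(\mu):=\int_\R e^{ta/2-K_a/2}\,dt=\sqrt2\,e^\mu\mu^{-\mu}\,\Gamma(\mu+\tfrac12),\qquad Z(\tfrac12)=2\sqrt e .
\]
Under the probability density $e^{ta/2-K_a/2}/Z(\mu)$, the variable $y$ has the Gamma law with shape $\mu+\frac12$.

Let $d(\mu)=(\ln Z)'(\mu)=(\Gamma'/\Gamma)(\mu+\frac12)-\ln\mu$. Gauss's integral for $\Gamma'/\Gamma$ and the partial fraction expansion of $1/\sinh$ give
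\[
d(\mu)=\int_0^\infty r\,\varphi(r)e^{-\mu r}\,dr,\qquad
\varphi(r)=\frac1{r^2}-\frac1{r\,s(r)}=\sum_{j\ge1}\frac{2(-1)^{j-1}}{r^2+4\pi^2j^2}.
\]
This series and its derivative are alternating with decreasing terms. So $\varphi$ is positive and decreasing, with $\varphi(0)=\frac1{24}$. We draw two conclusions.

First, $\mu^2d(\mu)=\int_0^\infty r\varphi(r/\mu)e^{-r}\,dr$ is increasing. Hence $d(\mu)\ge d(\frac12)/(4\mu^2)$, and
\[
\ln\frac{Z(\mu)}{2\sqrt e}\ge\tfrac12\,d(\tfrac12)(1-a^2),\qquad d(\tfrac12)=\ln2+\Gamma'(1)=0.11593\ldots
\]
Second, Cauchy--Schwarz gives $d(\mu)^2\le-d'(\mu)/(24\mu)\le-d'(\mu)$. The variable $ta=\ln(y/\mu)$ has mean $d(\mu)$ and variance $1/\mu+d'(\mu)$. Therefore
\[
\E t^2=2+2\mu\big(d'(\mu)+d(\mu)^2\big)\le2 .
\]

The product formula for $\sinh$ gives $s_a/s\ge e^{-(1-a^2)t^2/24}$. By Jensen's inequality,
\begin{equation}\label{eq:H}
H(a)\ge2\sqrt e\,\exp\Big(-\big(\tfrac1{12}-\tfrac12d(\tfrac12)\big)(1-a^2)\Big)\ge2\sqrt e-0.084\,(1-a^2).
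\end{equation}
The last step uses $2\sqrt e<3.3$ and $\frac1{12}-\frac12d(\frac12)<0.0254$.

\paragraph{Lower bound for $\Lambda_2$.}
Comparing power series shows that $1-s_a/s\ge(1-a^2)(1-t/s)$. Also $K(t)+K(-t)=\int s_a^2\,d\nu\le s^2$. Pairing $t$ with $-t$ and using AM--GM,
\[
\Lambda_2\ge\int(1-a^2)\,\nu(da)\cdot\int_\R\Big(1-\frac ts\Big)e^{-s^2/4}\,dt .
\]
Take $s$ as the variable of integration and put $u=s^2/4$. Then $dt/ds=(1+u)^{-1/2}\ge e^{-s^2/8}$, and
\[
\frac d{ds}(s-t)=\frac u{1+u+\sqrt{1+u}}\ge\frac u{2+3u/2}\ge\frac{s^2}8\,e^{-3s^2/16}.
\]
So $1-t/s\ge\frac{s^2}{24}e^{-3s^2/16}$, and
\begin{equation}\label{eq:L2}
\int_\R\Big(1-\frac ts\Big)e^{-s^2/4}\,dt\ge\frac1{24}\int_\R s^2e^{-9s^2/16}\,ds=\frac{4\sqrt\pi}{81}>0.087 .
\end{equation}

\paragraph{Conclusion.}
By \eqref{eq:jensen}, \eqref{eq:H} and \eqref{eq:L2},
\[
\Lambda(\nu)\ge2\sqrt e+0.003\int(1-a^2)\,\nu(da).
\]
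If $\Lambda(\nu)=2\sqrt e$, then $\nu$ is supported on $\{-1,1\}$ and \eqref{eq:jensen} is an equality. Hence $\nu=\delta_1$ or $\nu=\delta_{-1}$. \qed

\end{document}
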